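# Geo-Indistinguishability under Finite Precision: A Proof by Stretching

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar Laplace mechanism of Andrés, Bordenabe, Chatzikokolakis and Palamidessi draws noise in polar coordinates of finite precision and reports the nearest admissible grid point. Its main guarantee is that geo-indistinguishability survives this discretization and truncation. We analyze both steps with one affine change of variables, making no approximations.

The published statements turn out to be false without further hypotheses, and we give a counterexample. We prove them, with the published range and privacy parameters, under explicit side conditions. For the other parameter settings we prove versions with a different penalty.

## 1. Introduction

A user who queries a location-based service can hide her position by adding random noise to it. With exact real numbers, the privacy of planar Laplace noise follows from the triangle inequality. A device, however, rounds the noise, and rounding can destroy privacy [6]. The main result of Andrés et al. [1, Theorems 4.1 and 4.2] states that a slight increase in the noise compensates for this.

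As a running example, take a user in a region of 60 km by 80 km, with locations given on a one-meter grid. She reports a grid point when her rounded noisy location falls in its cell. Rounding moves points very little, so this event lies between two simpler ones: the *exact* noisy location falls in a slightly smaller cell, or in a slightly larger one. An affine map stretches one cell onto the other, so their probabilities differ by little more than its determinant. This is our whole argument.

**Contribution.**

- We give a short, exact proof of the discretization theorem. It yields the published formula when the radial step is at most a quarter of the bound allowed in [1], and the grid units are at most 1% of the range.
- The same argument proves the truncation theorem, with the published formula, for rectangular regions that are large compared with the noise. It covers every other finite region with a different formula.
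- We show that neither theorem holds as literally stated.

We therefore do not prove the unrestricted statements, and no proof of them exists. Nor do we claim that our side conditions are the weakest possible. Section 5 says exactly what is lost when they fail.

**Road Map.** Section 2 reviews earlier analyses and Section 3 fixes the model. Section 4 states our results, which Section 5 compares with the published ones. Sections 6 and 7 cover related and future work. All proofs are in the appendix.

## 2. Existing Analyses

**Exact arithmetic.** If the noise is exact, any remapping is post-processing and costs no privacy; see for instance [4, Proposition 1]. This argument does not apply once the noise itself is rounded.

**Boundary accounting.** The proof in [1] estimates the polar cells that cross each side of a grid cell. It approximates them by rectangles and neglects the variation of the radius across the grid cell. It also asserts that two sides gain probability while two lose it, although inward rounding of the radius adds mass along all four sides of the user's own cell. The estimate is then reused for the unbounded cells created by truncation. Our proof needs none of these steps.

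**Inner and outer neighborhoods.** Gazeau, Miller and Palamidessi [2] is the closest work. We take from it the idea of enclosing an event between an inner and an outer set [2, Theorem 4.4]. They compare the two sets through their areas, with a factor exponential in the diameter of the cell [2, Theorem 4.5]. This requires bounded cells, and their mechanism returns an exception for far-away points instead of remapping them. Comparing the sets through a map lets us treat bounded and unbounded cells alike.

## 3. Geo-Indistinguishability

A mechanism $M$ with discrete outputs satisfies *$\epsilon$-geo-indistinguishability* if, for all inputs $x_0,x_0'$ and outputs $x$,

$$M(x_0)(x)\le e^{\epsilon\, d(x_0,x_0')}\,M(x_0')(x), \tag{1}$$

where $d$ is the Euclidean distance.

**Probabilistic model.** We use the model of [1, Section 4]. Fix $\epsilon'>0$. Let $P_z$ be the distribution with density $\frac{\epsilon'^2}{2\pi}e^{-\epsilon'|y-z|}$ on the plane. Under $P_0$, the angle $\Theta$ is uniform on $[0,2\pi)$ and independent of the radius $R$, whose distribution function is

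$$C(r)=1-(1+\epsilon' r)e^{-\epsilon' r}.$$

The machine rounds $R$ and $\Theta$ down to multiples $\hat R$ of $\delta_r$ and $\hat\Theta$ of $\delta_\theta$. Its noise $\hat Y$ is the point with polar coordinates $(\hat R,\hat\Theta)$.

Locations belong to the grid $\mathcal G=u\mathbb Z\times v\mathbb Z$, where $u\le v$. On input $x_0\in\mathcal G$, the *discretized mechanism* $K$ reports the point of $\mathcal G$ nearest to $x_0+\hat Y$. The *truncated mechanism* $PL$ does the same with a finite set $\mathcal A\subset\mathcal G$, of diameter $D$, in place of $\mathcal G$. Ties are broken arbitrarily. Distinct inputs are thus at least $u$ apart, as the proofs in [1] also require.

**The published statements.** Write $\Lambda(t)=\ln\frac{1+t}{1-t}$ for $0\le t<1$. Given a range $r_{\max}$, put $h=r_{\max}\delta_\theta$ and assume $\delta_r\le h$. The calibration of [1] is

$$q>2e^{\epsilon'u},\qquad \epsilon'+\frac1u\,\Lambda\!\left(\frac{2e^{\epsilon'u}}{q}\right)\le\epsilon, \tag{2}$$

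with $q=u/h$. Two consequences of (2) are claimed there:

- **(D)** $K$ satisfies (1) whenever $d(x_0,x),d(x_0',x)\le r_{\max}$.
- **(T)** If $r_{\max}=D$, then $PL$ satisfies (1) everywhere.

## 4. Analyzing the Mechanism by Stretching

### 4.1 The continuous plane

We need two facts about exact noise. The first is the usual consequence of the triangle inequality: for every measurable $U$,

$$P_{x_0}(U)\le e^{\epsilon' d(x_0,x_0')}P_{x_0'}(U). \tag{3}$$

The second bounds the effect of stretching a set.

**Lemma 1.** *Let $T$ be an affine bijection with $|\det T|\le J$, and suppose that $|Ty-z|\ge|y-z|-m$ for all $y\in U$. Then*
$$P_z(TU)\le J e^{\epsilon' m}P_z(U).$$

The distance condition holds for every $z$ if $T$ moves the points of $U$ by at most $m$.

### 4.2 Discretization

**Theorem 1.** *Assume $\delta_r\le h$ and one of the following:*

*(a) $q=u/h$, with $\delta_r\le h/4$ and $v\le r_{\max}/100$;*

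*(b) $q=u/\big(2.1\,(r_{\max}+v)\,\delta_\theta\big)$.*

*If (2) holds, then $K$ satisfies (1) whenever $d(x_0,x),d(x_0',x)\le r_{\max}$.*

Case (a) has exactly the calibration and conclusion of (D). Its condition on $\delta_r$ is natural: dividing $[0,r_{\max})$ and $[0,2\pi)$ into equally many steps gives $\delta_r=h/(2\pi)$.

### 4.3 Truncation

After truncation some cells are unbounded, and far along such a cell the angular error can exceed its width. We therefore set aside noise longer than a radius $\rho>0$. This radius is a free parameter of the analysis and does not change the mechanism. Put

$$t=\frac{2\delta_r+\rho\,\delta_\theta}{u},\qquad \gamma=\frac{e^{\epsilon'D}\,\big(1-C(\rho)\big)}{C\big((1-t)u/2\big)}.$$

Here $t$ measures the rounding error within radius $\rho$, and $\gamma$ the relative weight of the noise beyond it.

**Theorem 2.** *Assume $t<1$ and $\gamma<1$. Then $PL$ satisfies $\epsilon$-geo-indistinguishability in each of the following cases:*

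*(a) $\mathcal A$ is the set of grid points of an axis-parallel rectangle, the hypotheses of Theorem 1, including (2), hold with $r_{\max}=D$, and $t+\gamma\le 2/q$;*

*(b) $\mathcal A$ is arbitrary and*
$$\epsilon'+\frac1u\left(\Lambda(\gamma)+2\Lambda(t)+\frac{2t}{1-t}\,\epsilon'D\right)\le\epsilon.$$

In the running example, $u=v=1$ m and $D=100$ km. Take $\epsilon'=0.007\ \mathrm m^{-1}$, $\delta_\theta=10^{-16}$ and $\delta_r=h/4$, so that $q=10^{11}$. The choice $\rho=1.25D$ gives $t=1.75/q$ and $\gamma<10^{-67}$. Case (a) therefore certifies the published mechanism unchanged. For any other region of the same diameter, case (b) applies with $\epsilon-\epsilon'=3\cdot10^{-8}\ \mathrm m^{-1}$.

## 5. Comparison with the Published Statements

Some side conditions are unavoidable, however fine the precision.

**Proposition 1.** *Let $u=1$, $r_{\max}=100$, $\delta_\theta=2\pi/N$ and $0<\delta_r\le h$, where $N>400\pi$ is a multiple of 4. There are $\epsilon,\epsilon'>0$ satisfying (2) with equality, for $q=u/h$, such that (T) fails for $v=1$ and $\mathcal A=\{-50,\dots,50\}\times\{0\}$, and (D) fails for all large $v$.*

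The reason is that a long cell can contain a ray of possible noise values from one location, while missing the parallel ray from its neighbor. Thus Theorem 1 must take $v$ into account, and the condition on $t+\gamma$ in Theorem 2(a) cannot simply be dropped.

Two differences from [1] are not shown to be necessary by this example:

- Outside case (a) of Theorem 1, our $q$ is smaller than the published one by the factor $2.1(1+v/r_{\max})$. For $v\ll r_{\max}$ this costs about one bit of precision.
- For non-rectangular regions, the penalty of Theorem 2(b) has larger constants and an additional term proportional to $t\epsilon'D$.

## 6. Related Work

Mironov [6] exposed the floating-point weakness of the one-dimensional Laplace mechanism and repaired it by clamping and rounding. Susag and Hsu [7] verify such implementations at the bit level. Like [1], we model only the rounding of the radius and the angle, so our results do not certify any particular floating-point program.

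Absorbing a small error by rescaling a convex body around an inscribed ball is a standard device. Hardt and Talwar [3, Appendix A] and Mangoubi and Vishnoi [5] use it in private sampling. The inner inclusion in our proof of Theorem 2(b) is the elementary fact recorded in [5, Lemma 5.1]. We apply the device to the cells of the remapping.

## 7. Conclusion and Future Work

One change of variables accounts for both the discretization and the truncation of planar Laplace noise. It recovers the published calibration under explicit conditions, and a counterexample shows that some such conditions are needed. It remains to determine whether the two differences listed in Section 5 can be removed.

## Appendix

Let $Y$ be the point with polar coordinates $(R,\Theta-\delta_\theta/2)$. By rotational symmetry, $Y$ has distribution $P_0$. One gets from $\hat Y$ to $Y$ by turning about the origin through an angle of at most $\delta_\theta/2$, then moving outward by at most $\delta_r$. We call this the *rounding path*. Its length is at most $\delta_r+|\hat Y|\delta_\theta/2$, and $|\hat Y|\le|Y|$.

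We say that the *loss* is at most $L\ge0$ if
$$M(x_0)(x)\le e^{\epsilon'd(x_0,x_0')+L}M(x_0')(x).$$
Since distinct inputs are at least $u$ apart, this implies (1) whenever $\epsilon'+L/u\le\epsilon$. Under (2), it suffices to bound the loss by

$$\Lambda(2/q)+4\epsilon'u/q. \tag{4}$$

Indeed, (4) is at most $\Lambda(2e^{\epsilon'u}/q)$, because $\Lambda'\ge2$ and $e^{\epsilon'u}-1\ge\epsilon'u$.

### Proof of Lemma 1

By change of variables,
$$\int_{TU}e^{-\epsilon'|y-z|}\,dy=|\det T|\int_U e^{-\epsilon'|Ty-z|}\,dy\le Je^{\epsilon'm}\int_U e^{-\epsilon'|y-z|}\,dy.\qquad\blacksquare$$

### Proof of Theorem 1

Put
$$w=2\delta_r+2v\delta_\theta+\max(\sqrt2\,h,\ h+\delta_r),\qquad s=w/u,\qquad \sigma=2/q<1.$$
In case (a), $w\le(0.52+\sqrt2)h$. In case (b), $w\le4(r_{\max}+v)\delta_\theta$. In both cases $s\le\frac{31}{32}\sigma$, so $w<u$.

Place the origin at $x_0$. Write $x=(a,b)$, and let $S$ be the closed $u\times v$ cell centered at $x$.

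*The error lies in a box.* Suppose that $Y$ or $\hat Y$ is in $S$. Then $|\hat Y|\le r_{\max}+v$, so the rounding path has length at most $w/2<u/2$. Its points therefore satisfy $|y_1-a|<u$ and $|y_2-b|<v$.

A rotation has velocity $(-y_2,y_1)$. Hence the turn changes the two coordinates by at most $(|b|+v)\delta_\theta/2$ and $(|a|+v)\delta_\theta/2$ in absolute value. The outward move changes each coordinate by at most $\delta_r$. It does so with the sign of $a$ in the first coordinate if $a\ne0$, and with the sign of $b$ in the second if $b\neq0$.

So $Y-\hat Y$ lies in a fixed closed axis-parallel box $B\ni0$, whose sides satisfy
$$w_1+w_2=2\delta_r+2v\delta_\theta+g(a)+g(b)\le w.$$
Here $g(0)=\delta_r$ and $g(c)=|c|\delta_\theta$ for $c\neq0$. The inequality uses $a^2+b^2\le r_{\max}^2$ and $\delta_r\le h$.

*Stretching.* Let $S^+=S+B$ and $S^-=\{y: y-B\subset\operatorname{int}S\}\subset S$. By the previous step, $\hat Y\in S$ implies $Y\in S^+$, and $Y\in S^-$ implies $\hat Y\in\operatorname{int}S$. Thus
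$$P_{x_0}(S^-)\le K(x_0)(x)\le P_{x_0}(S^+).$$
The sets $S^\pm$ are rectangles with sides $u\pm w_1$ and $v\pm w_2$. The coordinatewise stretchings $S\to S^+$ and $S^-\to\operatorname{int}S$ move points by at most $w$. Their determinants are at most $(1+s/2)^2$ and $1/(1-s)$, respectively. Lemma 1 gives

$$(1-s)\,e^{-\epsilon'w}P_{x_0}(S)\ \le\ K(x_0)(x)\ \le\ (1+s/2)^2e^{\epsilon'w}P_{x_0}(S).$$

The same bounds hold for $x_0'$. By (3), the loss is at most
$$\ln\frac{(1+s/2)^2}{1-s}+2\epsilon'w.$$

*Comparison with (4).* The second term is at most $4\epsilon'u/q$. Clearing denominators, the first is at most $\Lambda(\sigma)$ exactly when $s^2(1-\sigma)/4\le2(\sigma-s)$. The left side is at most $\sigma/16$, since $s\le\sigma$ and $\sigma(1-\sigma)\le1/4$. The right side is at least $\sigma/16$. $\blacksquare$

### Proof of Theorem 2

Place the origin at the output $x$. Let $V$ be the set of points at least as close to $x$ as to any other point of $\mathcal A$. It is convex and contains the closed disc of radius $u/2$ about $x$.

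Let $B$ be the closed disc of radius $tu/2$ about the origin. In each case below we choose sets $V^\pm$ with
$$V^-+B\subset\operatorname{int}V,\qquad V+B\subset V^+,$$
such that $V^-$ contains the open disc of radius $(1-t)u/2$ about $x$.

Except with probability $\tau=1-C(\rho)$, we have $|Y|\le\rho$, and then the rounding path shows that $Y-\hat Y\in B$. Hence, for every $z\in\mathcal A$,
$$P_z(V^-)-\tau\le PL(z)(x)\le P_z(V^+)+\tau.$$
By (3), $P_z(V^-)\ge e^{-\epsilon'D}C((1-t)u/2)=\tau/\gamma$. Therefore

$$(1-\gamma)P_z(V^-)\le PL(z)(x)\le(1+\gamma)P_z(V^+).$$

Suppose that a map from $V^-$ onto $\operatorname{int}V^+$ satisfies the hypotheses of Lemma 1, with constants $J,m$, for all $z\in\mathcal A$. Boundaries have measure zero, so the last display and (3) bound the loss by

$$\Lambda(\gamma)+\ln J+\epsilon'm. \tag{5}$$

*Case (a).* Here $V$ is a product of two intervals. If both are bounded, $V$ is an ordinary grid cell and the proof of Theorem 1 applies.

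Otherwise, obtain $V^+$ and the open set $V^-$ by moving every finite endpoint outward and inward, respectively, by $tu/2$. Map $V^-$ onto $\operatorname{int}V^+$ by stretching a bounded factor, translating a half-line, and fixing a full line. At most one factor is bounded, so we can take $\ln J=\Lambda(t)$ and $m=\sqrt2\,tu\le4u/q$. Since $\Lambda$ is convex and increasing with $\Lambda(0)=0$,
$$\Lambda(\gamma)+\Lambda(t)\le\Lambda(\gamma+t)\le\Lambda(2/q).$$
So (5) is at most (4).

*Case (b).* Take $V^+=(1+t)V$ and $V^-=(1-t)\operatorname{int}V$. The required inclusions follow from convexity, since $B\subset tV$. Use the map $y\mapsto\lambda y$ with $\lambda=\frac{1+t}{1-t}$, so that $J=\lambda^2$. For $z\in\mathcal A$,
$$|\lambda y-z|\ge\lambda|y-z|-(\lambda-1)|z|\ge|y-z|-(\lambda-1)D.$$
We can thus take $m=2tD/(1-t)$, and (5) is the stated penalty. $\blacksquare$

### Proof of Proposition 1

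We have $q=N/(200\pi)>2$. For small $\epsilon'$, define $\epsilon$ by equality in (2). This expression increases with $\epsilon'$, so $\epsilon'$ is the largest admissible value for $\epsilon$, the one that the algorithm of [1] selects. As $\epsilon'\to0$, $\epsilon$ tends to the finite limit $\Lambda(2/q)$.

Take $x=x_0=(0,0)$ and $x_0'=(1,0)$. The cell of $x$ is the strip $|y_1|\le1/2$ for $PL$, and the part of this strip with $|y_2|\le v/2$ for $K$.

The angle $\hat\Theta=\pi/2$ has probability $1/N$. Hence $PL(x_0)(x)\ge1/N$. Similarly, $K(x_0)(x)\ge C(v/2)/N$, which is at least $1/(2N)$ once $v$ is large enough in terms of $\epsilon'$.

From $x_0'$, either mechanism can report $x$ only if $1/2\le\hat R\,|\cos\hat\Theta|\le3/2$. Since $4$ divides $N$, every nonzero value of $|\cos\hat\Theta|$ is at least $\sin\delta_\theta$. The probability of reporting $x$ is therefore at most
$$C\!\left(\delta_r+\frac{3}{2\sin\delta_\theta}\right).$$
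This bound does not depend on $v$ and tends to $0$ with $\epsilon'$. For small enough $\epsilon'$ it is less than $e^{-\epsilon}/(2N)$. Then (1) fails for $PL$, and it fails for $K$ for all large $v$. $\blacksquare$
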